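# The Fenchel Dual without Transfers in Vector Optimization: Zero Gap and the Cost of Closing It

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Fenchel dual of Boţ, Dumitru and Wanka for a convex problem with $m$ criteria contains a variable $t$ which transfers value between the criteria. We study the dual obtained by deleting $t$. If their constraint qualification holds, the origin is feasible and the criteria are bounded below on the feasible set, then the duality gap is still zero, although it need not be attained.

Our main results determine the cost of bringing the gap below $\varepsilon$. For Lipschitz convex criteria on a cube, with fixed $m\ge3$ and fixed dimension $n\ge 2m-2$, the worst-case number of first-order oracle calls is of order $\varepsilon^{-(m-2)/2}$, up to one logarithmic factor. With the transfers, $O(\log(1/\varepsilon))$ calls suffice. For explicitly given polyhedral criteria on a cube, with $\varepsilon$ written in binary, the task is polynomial for $m=2$ and PPAD-complete for every fixed $m\ge3$.

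**Key Words.** Fenchel duality, vector optimization, oracle complexity, PPAD, Lindahl equilibrium

**AMS subject classification.** 49N15, 90C29, 90C60

## 1 Introduction

In scalar convex optimization, Fenchel duality certifies that a point is nearly optimal, and the certificate can be obtained in the course of solving the primal problem. For a vector problem one would like a dual of the same form, whose $i$-th objective is the Fenchel expression $-f_i^*(p_i)-g_i^*(q_i)$.

The established duals are more permissive. Those of Breckner and Kolumbán [3] and Jahn [15] restrict only a weighted sum of the dual objective vector; see [2] for a systematic account. Boţ, Dumitru and Wanka [1] come closer to the scalar form. Their objectives are $-f_i^*(p_i)-g_i^*(q_i)+t_i$, where $t$ is any vector orthogonal to the weights. We call the $t_i$ *transfers*. In the linear case Isermann's dual [14] has no such variable. This raises two questions: does Fenchel duality survive without transfers, and what is gained by having them?

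The first question leads to mathematical economics. Without transfers, equality of the primal and dual objective vectors is an abstract form of Lindahl's equilibrium condition (cf. [11]). We show that the gap vanishes by adapting Negishi's fixed point method [19], assuming a constraint qualification, a feasible origin and criteria bounded below.

The second question is our main subject. For Lipschitz convex criteria on a cube of fixed dimension $n\geq 2m-2$, we prove that the complexity of closing the gap has the exact exponent $(m-2)/2$. This is the exponent of Dudley's polyhedral approximation [9] for an entire Pareto front with $m-1$ criteria. For polyhedral data and binary accuracy, three criteria already give a problem complete for Papadimitriou's class PPAD [20].

Market equilibria are known to be PPAD-hard (see for instance [5]), and Tao and Zheng [22] relate Fisher and Lindahl equilibria by a duality. The hardness results known to us for such markets let the number of agents grow. For a fixed number of agents, Devanur and Kannan [8] give a polynomial algorithm for separable piecewise linear utilities, and Garg, Tao and Végh [12] give an approximation scheme in the nonseparable case. Our lower bounds rest on the fixed point results of Chen and Deng [6] and Chen and Teng [7], which continue [13], and of Mehta [18]. The difficulty in the oracle bound is that a subgradient of a convex function carries global information, which the construction has to make useless.

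Section 2 collects the quoted results and states the problems. Section 3 treats duality without transfers. The upper oracle bound is proved in Section 4, and the lower bound and PPAD-completeness in Section 5. Section 6 compares the duals in which only some of the transfers are deleted.

## 2 Preliminary notions and results

### 2.1 Elements of convex analysis and complexity

We follow [21] for conjugates, subdifferentials and indicator functions $\delta_S$. The Euclidean norm is $|\cdot|$, the unit vectors are $e_i$, and $\mathbf 1=(1,\dots,1)^T$. We put $Q=[-1,1]^n$ and
$$\Delta=\{\lambda\in\mathbb R^m_+:\mathbf 1^T\lambda=1\},\qquad \Delta_\eta=\{\lambda\in\Delta:\lambda_i\ge\eta\ \ \forall i\}.$$
The Euclidean projection onto $\Delta_\eta$ is $P_\eta$. Inequalities between vectors are componentwise.

**Theorem 1** *(centre of gravity method, cf. Section 2.1 in [4]) Let $0<\delta<1/2$. There is a deterministic method which, for any convex $\varphi$ of oscillation at most $2$ on $Q$, asks for values and subgradients at $O(n\log(1/\delta))$ points of $Q$, one of which has value at most $\min_Q\varphi+\delta$.*

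Let $V=\{\pm e_1,\dots,\pm e_d\}$. A map $G:\{1,\dots,N\}^d\to V\cup\{0\}$ is *bounded* if $\nu+G(\nu)$ always lies in the grid. It is *direction preserving* if no two points at $\ell_\infty$-distance one have opposite nonzero values.

**Theorem 2** *(cf. [6], [7]) Every bounded direction preserving map has a zero. For fixed $d\ge2$, a randomized algorithm which finds a zero of every such map with probability at least $2/3$ needs $\Omega(N^{d-1})$ evaluations in the worst case.*

A *linear circuit* uses rational constants, addition, multiplication by rational constants, and maxima.

**Theorem 3** *a) (cf. [18]) Finding a fixed point of a self-map of $[0,1]^2$ given by a linear circuit is PPAD-hard.*

*b) (cf. [10]) Consider self-maps $\Psi$ of rational polytopes which are computable in polynomial time and have Lipschitz constants of polynomial bit length. Finding $z$ with $|\Psi(z)-z|\le\sigma$, for $\sigma>0$ given in binary, belongs to PPAD.*

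We also use that rational linear and convex quadratic programs are solvable exactly in polynomial time (cf. [16]).

### 2.2 Problem formulation

Let $m\geq2$, let $f_i:\mathbb R^n\to\overline{\mathbb R}$ and $g_i:\mathbb R^k\to\overline{\mathbb R}$, $i=1,\dots,m$, be proper and convex, and let $A:\mathbb R^n\to\mathbb R^k$ be linear. The primal problem is
$$(P)\qquad v\text{-}\min_{x\in C}F(x),\qquad F_i=f_i+g_i\circ A,\quad C=\bigcap_i\operatorname{dom}F_i .$$
The constraint qualification $(CQ)$ of [1] requires a point $x'$ with $x'\in\operatorname{ri}\operatorname{dom}f_i$ and $Ax'\in\operatorname{ri}\operatorname{dom}g_i$ for all $i$, where "ri" may be omitted for polyhedral functions. Write
$$r_i=p_i+A^*q_i,\qquad h_i(p,q)=-f_i^*(p_i)-g_i^*(q_i),$$
$$\mathcal B=\Big\{(p,q,\lambda):\ \lambda\in\Delta,\ \lambda>0,\ \sum_i\lambda_ir_i=0,\ h(p,q)\in\mathbb R^m\Big\}.$$
The dual $(D)$ of [1] maximizes $h(p,q)+t$ over $(p,q,\lambda)\in\mathcal B$ and $\lambda^Tt=0$. We study
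$$(D^F)\qquad v\text{-}\max_{(p,q,\lambda)\in\mathcal B}h(p,q).$$
By Theorem 4 in [1], if $(CQ)$ holds, $\lambda\in\Delta$ is positive and $\inf_C\lambda^TF$ is finite, then some $(p,q,\lambda)\in\mathcal B$ satisfies $\lambda^Th(p,q)=\inf_C\lambda^TF$. We refer to this as *scalar strong duality*.

**Definition 1** *The gap of $x\in C$ and $(p,q,\lambda)\in\mathcal B$ is*
$$\Gamma=\max_i\big(F_i(x)-h_i(p,q)\big).$$
*They form an $\varepsilon$-pair if $\Gamma\le\varepsilon$.*

**Definition 2** *A cube problem has finite $f_i$, $g_i=\delta_Q$ and $A$ the identity. It belongs to $\mathcal F(m,n)$ if every $f_i$ is $1$-Lipschitz for $\|\cdot\|_\infty$. An oracle call at $x\in Q$ returns $f_i(x)$ and some $s_i(x)\in\partial f_i(x)$ for all $i$.*

For cube problems $g_i^*=\|\cdot\|_1$. In the oracle model only calls are counted, and an algorithm must work for every choice of the subgradients.

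## 3 Duality without transfers

For $x\in C$ and $(p,q,\lambda)\in\mathcal B$ one has
$$F_i(x)-h_i=\big[f_i(x)+f_i^*(p_i)-p_i^Tx\big]+\big[g_i(Ax)+g_i^*(q_i)-q_i^TAx\big]+r_i^Tx. \tag{1}$$
Both brackets are nonnegative. The Fenchel–Young inequality also gives
$$F_i(z)\ge h_i+r_i^Tz\quad\forall z\in\mathbb R^n,\qquad\text{in particular}\quad h_i\le F_i(0). \tag{2}$$

**Theorem 4** *(weak duality) Always $\Gamma\ge0$, and in an $\varepsilon$-pair $x$ minimizes $\lambda^TF$ up to $\varepsilon$. Moreover, $\Gamma=0$ holds if and only if $F(x)=h(p,q)$, and if and only if*
$$p_i\in\partial f_i(x),\qquad q_i\in\partial g_i(Ax),\qquad r_i^Tx=0\qquad\forall i. \tag{3}$$

**Proof.** By (2), $\lambda^TF(z)\ge\lambda^Th$ for all $z$. This gives the first two claims. As $\lambda>0$, it also shows that $\Gamma=0$ forces $F(x)=h$. In that case the weighted sum of (1) shows that all brackets vanish, and then so does $r_i^Tx$. The converse follows from (1). ■

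**Remark 1.** In (3) the vectors $-\lambda_ir_i$ are personal prices with sum zero, and each criterion chooses the same $x$ at zero expenditure. This is Lindahl's condition. The strong duality proof in [1] avoids the last requirement in (3) by setting $t_i=r_i^Tx$.

**Lemma 5** *Let $(p^l,q^l,\lambda^l)\in\mathcal B$ and let $\lambda=\sum_l\alpha_l\lambda^l$ be a convex combination. Then there is $(p,q,\lambda)\in\mathcal B$ with $\lambda_ih_i(p,q)\ge\sum_l\alpha_l\lambda_i^lh_i(p^l,q^l)$ for all $i$.*

**Proof.** Take $(p_i,q_i)=\lambda_i^{-1}\sum_l\alpha_l\lambda^l_i(p_i^l,q_i^l)$ and use the concavity of $h_i$. ■

**Lemma 6** *Let $0<\eta\le1/(2m)$ and $\delta,M\ge0$. If $t\ge-M\mathbf 1$, $\lambda^Tt\le\delta$ and $\lambda=P_\eta(\lambda+t)$, then $\max_it_i\le2(\delta+m\eta M)$.*

**Proof.** The projection condition gives $\mu^Tt\le\lambda^Tt$ for all $\mu\in\Delta_\eta$. The choice $\mu=(1-m\eta)e_i+\eta\mathbf 1$ yields $(1-m\eta)t_i\le\delta+m\eta M$. ■

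**Theorem 7** *(zero gap) Assume that $(CQ)$ holds, $0\in C$, and every $F_i$ is bounded below on $C$. Then $\varepsilon$-pairs exist for every $\varepsilon>0$.*

**Proof.** Choose $M$ with $F_i\ge F_i(0)-M$ on $C$ for all $i$. Choose $\delta>0$ and $0<\eta\le1/(2m)$ with $2(\delta+m\eta M)\le\varepsilon$.

For each $\mu\in\Delta_\eta$, scalar strong duality gives $x(\mu)\in C$ and an element of $\mathcal B$ with weights $\mu$ and value $h(\mu)$, such that $\mu^T(F(x(\mu))-h(\mu))\le\delta/2$. The vectors $F(x(\mu))$ form a bounded set, since they are bounded below, $h(\mu)\le F(0)$ and $\mu\ge\eta\mathbf 1$.

Triangulate $\Delta_\eta$. If $\lambda=\sum_l\alpha_l\lambda^l$ in barycentric coordinates, put
$$t_i(\lambda)=\sum_l\alpha_lF_i(x(\lambda^l))-\lambda_i^{-1}\sum_l\alpha_l\lambda_i^lh_i(\lambda^l).$$
This map is continuous, and $t\ge-M\mathbf 1$ by (2). For a sufficiently fine triangulation,
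$$\lambda^Tt(\lambda)\le\delta/2+\sum_l\alpha_l(\lambda-\lambda^l)^TF(x(\lambda^l))\le\delta .$$
Brouwer's theorem gives $\lambda=P_\eta(\lambda+t(\lambda))$, and then $t(\lambda)\le\varepsilon\mathbf 1$ by Lemma 6. The point $\sum_l\alpha_lx(\lambda^l)$ and the dual element from Lemma 5 form an $\varepsilon$-pair. ■

**Corollary 8** *(strong duality) Let all $f_i,g_i$ be finite and all $F_i$ bounded below. Assume that $\{x:F(x)\le F(0)\}$ is bounded and contains no minimizer of $\lambda^TF$ for any $\lambda\in\Delta$ with a zero component. Then there is a pair with $F(x)=h(p,q)$.*

**Proof.** Take $\varepsilon$-pairs with $\varepsilon\to0$. By (2), $\max_i(F_i(x)-F_i(0))\le\varepsilon$. This finite convex function has one nonempty bounded level set, so all its level sets are bounded. Hence $x$ and $\lambda$ converge along a subsequence. By Theorem 4 and the hypothesis, the limit weight is positive.

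The weighted sum of the brackets in (1) is at most $\varepsilon$, so each bracket tends to zero. Approximate subgradients of finite convex functions are locally bounded, so $(p,q)$ converges along a further subsequence. Since $h$ is upper semicontinuous, the limit has gap zero. ■

**Example 9** Let $n=k=1$, $m=2$ and $g=0$. For $f_1=\delta_{[1,2]}$ and $f_2(x)=x$ one always has $h_2=0$, so $\Gamma\ge1$. Thus $0\in C$ cannot be omitted from Theorem 7. For $f_1(x)=(x-1)^2$ and $f_2(x)=(x-2)^2$, condition (3) has no solution in $\mathcal B$. Thus the zero gap need not be attained. □

## 4 An algorithm for closing the gap

In this section the problem belongs to $\mathcal F(m,n)$, and implied constants depend only on $m$ and $n$. Let $X$ be the set of points queried so far. We assume $0\in X$ and normalize $f(0)=0$. Define
$$f_i^X(z)=\max_{x\in X}\big(f_i(x)+s_i(x)^T(z-x)\big),$$
$$v^-(\lambda)=\min_{z\in Q}\lambda^Tf^X(z),\qquad v^+(\lambda)=\min_{x\in X}\lambda^Tf(x).$$
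Let $h^X$ be the dual objective of the model $f^X$. Since $f^X\le f$, we have $h^X\le h$. The function $v^-$ is concave and has at every point a supergradient in $[-1,1]^m$.

Fix $0<\delta<1/2$. A set $S\subseteq\Delta$ is *resolved* if $v^+-v^-\le2\delta$ on $S$. It stays resolved when $X$ grows. The next lemma is an oracle form of Dudley's construction [9].

**Lemma 10** *Let $\sigma>0$. A polytope $S\subseteq\Delta$ of dimension $l$ and diameter at most $\sigma$ can be resolved with $O\big((1+\sigma/\delta)^{l/2}\log(1/\delta)\big)$ calls.*

**Proof.** For $z\in\operatorname{aff}S$ put
$$\psi_z(u)=\max_{\mu\in S}\Big(\mu^Tu-\frac{|\mu-z|^2}{2\sigma}\Big),\qquad M^\pm(z)=\max_{\mu\in S}\Big(v^\pm(\mu)-\frac{|\mu-z|^2}{2\sigma}\Big).$$
The function $\psi_z\circ f$ is convex and $1$-Lipschitz. A maximizing $\mu$ gives its subgradient $\sum_i\mu_is_i(x)$. Apply Theorem 1 to it. For the enlarged $X$, all answers received are also valid for $\psi_z\circ f^X$, so the guarantee of Theorem 1 applies to that function too. With the minimax theorem,
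$$M^+(z)\le\min_{x\in X}\psi_z(f(x))\le\min_Q\psi_z\circ f^X+\delta=M^-(z)+\delta. \tag{4}$$

Let $Z=\{z\in\operatorname{aff}S:\operatorname{dist}(z,S)\le\sigma\sqrt m\}$. Take a cubic grid in $\operatorname{aff}S$ of mesh $\sqrt{\sigma\delta/m}$, and enforce (4) at the vertices of all grid cubes meeting $Z$. There are $O((1+\sigma/\delta)^{l/2})$ such vertices.

The function $M^+(z)+|z|^2/(2\sigma)$ is convex and $M^-$ is concave. Writing $z\in Z$ as a convex combination $\sum_j\alpha_jz_j$ of the vertices of its cube, we get
$$M^+(z)-M^-(z)\le\delta+\sum_j\alpha_j\frac{|z_j-z|^2}{2\sigma}\le2\delta .$$

Now let $\lambda\in S$. Project a supergradient of $v^-$ at $\lambda$, chosen in $[-1,1]^m$, onto the direction space of $S$, and call the result $y$. Then $z=\lambda-\sigma y$ lies in $Z$, and $\lambda$ attains the maximum defining $M^-(z)$. Therefore $v^+(\lambda)-v^-(\lambda)\le M^+(z)-M^-(z)\le2\delta$. ■

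Resolving all of $\Delta$ would give the exponent $(m-1)/2$. We save one dimension by resolving only boundaries, in the manner of the divide-and-conquer method of [6].

**Theorem 11** *(upper bound) Let $0<\varepsilon<1/2$. A deterministic algorithm finds an $\varepsilon$-pair for every problem in $\mathcal F(m,n)$ with $O(\log^2(1/\varepsilon))$ calls if $m=2$, and with*
$$O\big(\varepsilon^{-(m-2)/2}\log(1/\varepsilon)\big)$$
*calls if $m\ge3$.*

**Proof.** Put $\delta=\varepsilon/12$ and $\eta=\varepsilon/(4m)$. For $\lambda\in\Delta_\eta$ let $T_X(\lambda)$ consist of the vectors $t=u-y$ such that
$$u\in\operatorname{conv}f(X),\qquad \lambda^Tt<3\delta,\qquad y<h^X(p,q)\ \text{ for some }(p,q)\text{ with }\sum_i\lambda_ir_i=0.$$
This set is convex and grows with $X$. Its elements satisfy $t\ge-\mathbf 1$ by (2). It is nonempty at resolved points, by scalar strong duality for the model.

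If $t\in T_X(\lambda)$, then $t\in T_X(\lambda')$ for all $\lambda'$ near $\lambda$: replace each $q_i$ by $q_i-\sum_j\lambda_j'r_j$, which preserves the strict inequalities. By a partition of unity, $T_X$ therefore has a continuous selection on every compact resolved subset of $\Delta_\eta$.

Put $\Phi(\lambda,t)=\lambda-P_\eta(\lambda+t)$. Call $X$ *conclusive* if $\Phi(\lambda,t)=0$ for some $\lambda\in\Delta_\eta$ and $t\in T_X(\lambda)$. In that case Lemma 6 gives $t\le\varepsilon\mathbf 1$. The convex combination of points of $X$ corresponding to $u$, together with $(p,q,\lambda)$, is then an $\varepsilon$-pair determined by the answers received. The algorithm stops as soon as $X$ is conclusive.

A *cell of level $j$* is an $(m-1)$-dimensional intersection of $\Delta_\eta$ with a dyadic cube of side $2^{-j}$ in the coordinates $\lambda_1,\dots,\lambda_{m-1}$. It has at most $3m$ facets and diameter at most $m2^{-j}$.

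Suppose that $X$ is not conclusive and that the relative boundary of a cell is resolved. Choose a continuous selection $t(\lambda)$ on this boundary. The map $\Phi(\lambda,t(\lambda))$ takes nonzero values in the direction space of $\Delta$, so it defines a Brouwer degree for the cell. Since $T_X(\lambda)$ is convex, a linear homotopy shows that this degree does not depend on the selection. For the same reason it does not change while $X$ grows and remains inconclusive.

The algorithm first resolves the facets of $\Delta_\eta$. The degree of this cell is one, since $\Phi$ is the identity minus a map into $\Delta_\eta$. Given a cell of nonzero degree, it resolves the facets of its at most $2^{m-1}$ subcells of the next level. By additivity of the degree one of them has nonzero degree, and the algorithm moves to it.

At the first level $J$ with $m2^{-J}\le\delta$, it resolves the whole cell with $O(\log(1/\delta))$ calls. Now a selection exists on the whole cell. If $X$ were still inconclusive, the nonzero degree would produce a zero of $\Phi$, a contradiction.

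Facets have dimension $m-2$. By Lemma 10 the number of calls is
$$O\Big(\log(1/\delta)\sum_{j=0}^J(1+2^{-j}/\delta)^{(m-2)/2}\Big),$$
which gives both bounds. ■

## 5 Lower bounds

### 5.1 A family of problems

In this section $d=m-1$, $R=30d$ and $W=[-R,R]^{2d}$. Constants in $O(\cdot)$ depend only on $m$. Let
$$\Pi\subseteq[1,2]^d\times[-2,2]^d\times[-d,d] \tag{5}$$
be compact and convex, with first projection equal to $[1,2]^d$. For $w=(a,b)\in\mathbb R^d\times\mathbb R^d$ define
$$\varphi_i(w)=a_i+4|b_i-1|\quad(i\le d),\qquad \varphi_m(w)=\max_{(\theta,\gamma,c)\in\Pi}\big(-\theta^Ta+\gamma^T(b-\mathbf 1)-c\big). \tag{6}$$
These functions are $5d$-Lipschitz for $\|\cdot\|_\infty$. Moreover $\varphi_i(0)=4$ for $i\le d$, and $\varphi_m(0)\le3d$.

**Lemma 12** *There are $\varepsilon_0\in(0,1)$ and $K$, depending only on $m$, with the following property. Let $0\le\varepsilon\le\varepsilon_0$, let $\lambda\in\Delta$, and let $h_i+r_i^T(\cdot)$ minorize $\varphi_i$ on $W$, with $\sum_i\lambda_ir_i=0$. Suppose that $w=(a,b)$ satisfies*
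$$\varphi_i(w)\le5\ \ (i\le d),\qquad\varphi_m(w)\le3d+1,\qquad\lambda_i(\varphi_i(w)-h_i)\le\varepsilon\ \ (i\le m).$$
*Then $w\in W$, $\|b-\mathbf 1\|_\infty\le K\varepsilon$, and some $(\theta,\gamma,c)\in\Pi$ satisfies*
$$\theta^Ta+c\le\min_{(\theta',\gamma',c')\in\Pi}(\theta'^Ta+c')+K\varepsilon,\qquad|\theta_ia_i-\gamma_i|\le K\varepsilon\quad(i\le d). \tag{7}$$

**Proof.** In (6) choose $\theta_i=1$ if $a_i\ge0$ and $\theta_i=2$ otherwise. This gives
$$\tfrac12\|a\|_1+4\|b-\mathbf 1\|_1-d\le\tfrac32\sum_{i\le d}\varphi_i(w)+\varphi_m(w)\le\tfrac{23}2d,$$
so $\|w\|_\infty\le R-1$.

The numbers $\delta_i=\varphi_i(w)-h_i-r_i^Tw$ are nonnegative, and $\sum_i\lambda_i\delta_i\le m\varepsilon$. Also, $w$ minimizes $\lambda^T\varphi$ on $W$ up to $m\varepsilon$. Increasing $a_i$ by one changes $\lambda^T\varphi$ by at most $\lambda_i-\lambda_m$. Decreasing it by one changes $\lambda^T\varphi$ by at most $2\lambda_m-\lambda_i$. Hence
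$$\lambda_m-m\varepsilon\le\lambda_i\le2\lambda_m+m\varepsilon ,$$
and for small $\varepsilon_0$ all weights are at least $1/(3m)$. It follows that $\delta_i=O(\varepsilon)$ and $r_i^Tw\le3m\varepsilon$. Since $\sum_i\lambda_ir_i^Tw=0$, we get $|r_i^Tw|=O(\varepsilon)$.

By Theorem 16.4 in [21], $r_i=p_i+q_i$ with $h_i\le-\varphi_i^*(p_i)-R\|q_i\|_1$. As $\|w\|_\infty\le R-1$,
$$\delta_i\ge\big[\varphi_i(w)+\varphi_i^*(p_i)-p_i^Tw\big]+\|q_i\|_1 .$$
Thus these brackets, the vectors $q_i$ and $\sum_i\lambda_ip_i$, and the numbers $p_i^Tw$ are all $O(\varepsilon)$.

For $i\le d$ we have $p_i=(e_i,\beta_ie_i)$ with $|\beta_i|\le4$, and the bracket equals $4|b_i-1|-\beta_i(b_i-1)$. For some $(\theta,\gamma,c)\in\Pi$ we have $p_m=(-\theta,\gamma)$ and $\varphi_m^*(p_m)=\gamma^T\mathbf 1+c$. The estimate for $\sum_i\lambda_ip_i$ reads
$$\lambda_i=\lambda_m\theta_i+O(\varepsilon),\qquad\lambda_i\beta_i=-\lambda_m\gamma_i+O(\varepsilon).$$
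Hence $\theta_i\beta_i=-\gamma_i+O(\varepsilon)$. For small $\varepsilon_0$ this gives $|\beta_i|\le3$, and therefore $b_i=1+O(\varepsilon)$.

Now $p_i^Tw=O(\varepsilon)$ gives $a_i=-\beta_i+O(\varepsilon)$, which is the second part of (7). The first part follows from the estimate for the $m$-th bracket and $b=\mathbf 1+O(\varepsilon)$. ■

By (2), every $\varepsilon$-pair with $\varepsilon\le\varepsilon_0$ for the data $f=\varphi$, $g_i=\delta_W$ satisfies these hypotheses. A first consequence is an analogue of Mas-Colell's theorem on equilibrium sets [17]. Put $w(\theta)=((1/\theta_i)_i,\mathbf 1)$ and
$$E_a(\theta)=\sum_{i\le d}(a_i\theta_i-\log\theta_i).$$
Each summand has second derivative in $[1/4,1]$ on $[1,2]$. The minimizer $\theta^*=\theta^*(a)$ of $E_a$ on $[1,2]^d$ satisfies
$$1-\theta_i^*a_i\ \begin{cases}\le0,&\theta_i^*=1,\\=0,&1<\theta_i^*<2,\\\ge0,&\theta_i^*=2.\end{cases} \tag{8}$$

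**Proposition 13** *For every nonempty closed $Z\subseteq[1,2]^d$ there is a problem (6) on $W$ for which all $w(\theta)$, $\theta\in[1,2]^d$, minimize positively weighted sums, while the primal points of pairs with gap zero are exactly the $w(\theta)$, $\theta\in Z$.*

**Proof.** Fix $\theta^0\in Z$ and put $G(\theta)=\operatorname{dist}_\infty(\theta,Z)(\theta^0-\theta)$. Its zero set is $Z$, and
$$G_i(\theta)\ge0\ \text{ if }\theta_i=1,\qquad G_i(\theta)\le0\ \text{ if }\theta_i=2. \tag{9}$$
With $\Theta=[1,2]^d$, let
$$\Pi=\operatorname{conv}\Big\{\Big(\theta,\ \mathbf 1-G(\theta),\ -\sum_i\log\theta_i\Big):\theta\in\Theta\Big\}. \tag{10}$$
Put $\gamma=\mathbf 1-G(\theta)$. The vectors $p_i=(e_i,-\gamma_ie_i/\theta_i)$ and $p_m=(-\theta,\gamma)$ are subgradients at $w(\theta)$, and their sum with weights $(\theta,1)$ is zero. If $\theta\in Z$, they satisfy (3) with $q=0$.

Conversely, apply Lemma 12 with $\varepsilon=0$ to a pair with gap zero. Then $b=\mathbf 1$, and strict convexity of $E_a$ gives $\theta=\theta^*$ and $G_i(\theta^*)=1-\theta_i^*a_i$. By (8) and (9), both sides vanish. ■

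### 5.2 The oracle bound

**Theorem 14** *(lower bound) Let $m\ge3$ and $n\ge2m-2$. A randomized algorithm which finds an $\varepsilon$-pair for every problem in $\mathcal F(m,n)$ with probability at least $2/3$ needs $\Omega(\varepsilon^{-(m-2)/2})$ calls in the worst case, as $\varepsilon\to0$.*

**Proof.** Let $G^0$ be a map as in Theorem 2. If it were inserted directly into (10), one call could locate a distant point with a prescribed value of $G^0$. We prevent this by making every value in $V$ occur near every point.

*Step 1: the instance.* Extend $G^0$ to $\{0,\dots,N+1\}^d$. At a new point $\nu$ take the first $i$ with $\nu_i\in\{0,N+1\}$, and assign $e_i$ if $\nu_i=0$ and $-e_i$ otherwise. Boundedness of $G^0$ shows that the extension is direction preserving.

Replace each point $\nu$ by a block of $\kappa^d$ points, $\kappa=8d+1$, filled with $G^0(\nu)$. The blocks of the new points form the *collar*. Inside each block choose $2d$ cubes of $3^d$ points, one for each $v\in V$, which are pairwise nonadjacent and avoid the outer layer of the block. Give the centre of the cube for $v$ the value $v$. Give its other points the value $v$ too, unless $v=-G^0(\nu)$. In that case give them a fixed element of $V$ orthogonal to $v$, which exists because $d\ge2$.

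Identify the resulting grid with the regular grid $\Theta\subset[1,2]^d$ of mesh $\rho=1/(\kappa(N+2)-1)$, and call the new map $G$. It has the following properties:

- it is direction preserving and satisfies (9);
- it takes every value of $V$ in every block;
- its values on the collar do not depend on $G^0$;
- each of its zeros lies in the block of a zero of $G^0$.

Define $\Pi$ by (10) with this $\Theta$ and $G$. Let $f_i(x)=\varphi_i(Rx_1,\dots,Rx_{2d})/(5dR)$. This problem belongs to $\mathcal F(m,n)$.

*Step 2: a call costs $O(1)$ evaluations of $G^0$.* Only
$$\varphi_m(a,b)=\max_{\theta\in\Theta}\big(-E_a(\theta)+(\mathbf 1-G(\theta))^T(b-\mathbf 1)\big)$$
depends on $G^0$. Let $\theta$ be a maximizer outside the collar. In the block of a grid point nearest to $\theta^*(a)$, choose $\theta'$ such that $G(\theta')$ maximizes $-v^T(b-\mathbf 1)$ over $v\in V\cup\{0\}$. Then $E_a(\theta)\le E_a(\theta')$ and $\|\theta'-\theta^*\|_\infty\le\kappa\rho$.

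If $1<\theta_i^*<2$, the $i$-th term of $E_a(\theta)-E_a(\theta')$ is at least
$$(\theta_i-\theta_i^*)^2/8-(\kappa\rho)^2/2.$$
If $\theta_i^*\in\{1,2\}$, then $\theta_i'$ lies between $\theta_i^*$ and $\theta_i$, because $\theta$ is outside the collar. The $i$-th term is then at least $(\theta_i-\theta_i')^2/8$. Summing gives $|\theta-\theta^*|=O(\rho)$.

So all maximizers lie in the known collar or in $O(1)$ blocks determined by $a$. After evaluating $G^0$ on these blocks, we can return the value of $\varphi_m$ and the subgradient given by the lexicographically first maximizer.

*Step 3: a pair locates a zero.* Take an $\varepsilon$-pair. Restrict the minorants (2) to the first $2d$ coordinates and undo the scaling. Lemma 12 applies with $5dR\varepsilon$ in place of $\varepsilon$. The point in (7) is the mean of the generators in (10) under a probability measure $\pi$ on $\Theta$, and
$$\int E_a\,d\pi\le\min_\Theta E_a+O(\varepsilon).$$

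Let $\Sigma=\{\theta\in\Theta:\|\theta-\theta^*\|_\infty<\rho\}$, the vertex set of the smallest grid face containing $\theta^*$. A point outside $\Sigma$ has a coordinate with $|\theta_i-\theta_i^*|\ge\rho$. Moving that coordinate one step towards $\theta_i^*$ decreases $E_a$ by at least $\rho^2/8$. Hence
$$\sigma:=\pi(\Theta\setminus\Sigma)=O(\varepsilon/\rho^2).$$
For $\bar G=\int G\,d\pi$, the second part of (7) and $\|a\|_\infty\le R$ give
$$\bar G_i=1-\theta_i^*a_i+O(\rho+\sigma+\varepsilon). \tag{11}$$

Suppose that $G$ has no zero on $\Sigma$, and let $s$ be the sum of its distinct values there. No two of them are opposite, so $s^TG=1$ on $\Sigma$ and $s^T\bar G\ge1-2\sigma$. By (9), $s_i\ge0$ if $\theta_i^*=1$ and $s_i\le0$ if $\theta_i^*=2$. So (8) and (11) give $s^T\bar G\le O(\rho+\sigma+\varepsilon)$. These estimates contradict each other when $N$ is large and $\varepsilon\le c_0\rho^2$, for a sufficiently small $c_0=c_0(m)>0$.

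Thus at most $2^d$ further evaluations find a zero of $G^0$. We may take $N$ of order $\varepsilon^{-1/2}$, and Theorem 2 gives $\Omega(N^{d-1})=\Omega(\varepsilon^{-(m-2)/2})$ calls. ■

### 5.3 Polyhedral data

Let $\mathrm{GAP}_m$ be the following problem. The input is a cube problem of arbitrary dimension, with each $f_i$ written as a sum of maxima of rational affine functions, and a rational $\varepsilon>0$ in binary. The output is a rational $\varepsilon$-pair.

**Theorem 15** *$\mathrm{GAP}_2$ is solvable in polynomial time. For every fixed $m\ge3$, $\mathrm{GAP}_m$ is PPAD-complete. Hardness holds already when each $f_i$ is an affine function plus the $\ell_1$-norm of an affine map.*

**Proof.** *a) Two criteria.* Normalize $f(0)=0$, let $M\ge1$ bound $|f_i|$ on $Q$, and put $\eta=\min\{1/4,\varepsilon/(2M)\}$. For rational $\lambda\in\Delta_\eta$, linear programming gives optimal solutions of the scalarized primal and dual problems. Their difference $t=f(x)-h$ satisfies $\lambda^Tt=0$ and $t\ge-M\mathbf 1$.

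If $t_1\le0$ at $\lambda_1=\eta$, then $t_2\le2\eta M\le\varepsilon$ and we are done. The other endpoint is symmetric. Otherwise $t_1$ has opposite signs at the two endpoints. Bisection then gives $\lambda',\lambda''$ with $\|\lambda'-\lambda''\|_\infty\le\varepsilon\eta/M$ and $t_1'>0\ge t_1''$.

Choose $\alpha\in[0,1]$ with $\alpha\lambda_i't_i'+(1-\alpha)\lambda_i''t_i''=0$ for $i=1$, and hence for $i=2$. Lemma 5 and $x=\alpha x'+(1-\alpha)x''$ give
$$\lambda_ih_i\ge\alpha\lambda_i'f_i(x')+(1-\alpha)\lambda_i''f_i(x'')\ge\lambda_if_i(x)-\varepsilon\eta .$$
This is an $\varepsilon$-pair.

*b) Membership in PPAD.* Let $L\ge1$ be a rational Euclidean Lipschitz constant of all $f_i$, and let $\mu=\varepsilon/(2L^2)$. For $x\in Q$ let $y_i$ minimize $f_i(y)+|y-x|^2/(2\mu)$ over $Q$. Put $r_i=(x-y_i)/\mu$ and $t_i=r_i^Tx$.

Then $r_i\in\partial F_i(y_i)$, so $\mu|r_i|^2\le f_i(x)-f_i(y_i)\le\mu L|r_i|$ and $|r_i|\le L$. Linear programming splits $r_i=p_i+q_i$ with $p_i\in\partial f_i(y_i)$ and $q_i\in\partial\delta_Q(y_i)$. Consequently $h_i=f_i(y_i)-r_i^Ty_i$, and
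$$f_i(x)-h_i\le t_i+\varepsilon/2 .$$

The self-map $\Psi(x,\lambda)=\big(\sum_i\lambda_iy_i,\ P_0(\lambda+t)\big)$ of $Q\times\Delta$ satisfies the hypotheses of Theorem 3 b). At a point which it moves by at most $\sigma$ we have $|\sum_i\lambda_ir_i|\le\sigma/\mu$. The projection inequality gives
$$t_i\le\lambda^Tt+\sigma(|t|+\sqrt2)\le\sigma\big(\sqrt n/\mu+L\sqrt{mn}+\sqrt2\big).$$
Replace $\lambda$ by $(1-\sigma)\lambda+\sigma\mathbf 1/m$, and then subtract $\sum_j\lambda_jr_j$ from every $q_i$. The result lies in $\mathcal B$, and each $h_i$ has decreased by at most $\sigma\sqrt n(1/\mu+L)$. A suitable $\sigma$ of polynomial bit length gives an $\varepsilon$-pair.

*c) Hardness.* By Theorem 3 a), after a translation and padding with constant coordinates, it is PPAD-hard to find a fixed point of a linear circuit $H:[1,2]^d\to[1,2]^d$. Write the circuit as
$$y_j(\theta)=\max\{0,L_j(\theta,y_1(\theta),\dots,y_{j-1}(\theta))\}\quad(j=1,\dots,l),\qquad H(\theta)=L_0(\theta,y(\theta)),$$
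with affine $L_j$ whose coefficients are bounded in absolute value by an integer $B\ge1$. These coefficients and all parameters chosen below have polynomial bit length.

There is $\tau\in(0,1)$ such that any $\theta$ with $\|H(\theta)-\theta\|_\infty\le\tau$ yields an exact fixed point. Indeed, fix the active branch of each maximum at $\theta$, and minimize this residual over the resulting polytope. This is a linear program, and its value has polynomial bit length, uniformly in the choice of branches. For small $\tau$ the value must therefore be zero.

Following the idea of [18], we evaluate the circuit by a linear program with rapidly decreasing costs. Put $\omega_j=\omega(4B+1)^{-j}$. Choose $\omega>0$ so small that $c(\theta)=\sum_j\omega_jy_j(\theta)$ lies in $[0,1]$ and is $\tau/16$-Lipschitz for $\|\cdot\|_\infty$. Let $\Pi$ consist of the points of the box in (5) for which some $y$ satisfies
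$$y_j\ge0,\qquad y_j\ge L_j(\theta,y_1,\dots,y_{j-1}),\qquad\gamma=\theta-L_0(\theta,y),\qquad c=\sum_j\omega_jy_j .$$
The exact evaluation $y(\theta)$ is feasible for every $\theta$. For any feasible $y$, the errors $u_j=y_j-y_j(\theta)$ satisfy $u_j\ge-B\sum_{i<j}|u_i|$, and hence $u_j\ge|u_j|-2B\sum_{i<j}|u_i|$. Since $\sum_{j>i}\omega_j\le\omega_i/(4B)$,
$$c-c(\theta)\ge\tfrac12\sum_j\omega_j|u_j| . \tag{12}$$

Suppose that (7) holds with $K\varepsilon$ replaced by a number $\zeta$ such that
$$\zeta\le\tau^2/16,\qquad(1+2B/\omega_l)\zeta\le\tau/2.$$
Comparison with the exact evaluation at $\theta$ gives $c-c(\theta)\le\zeta$. By (12) and the second part of (7),
$$|\theta_ia_i+H_i(\theta)-\theta_i|\le\tau/2. \tag{13}$$
If $H_i(\theta)-\theta_i>\tau$, then $\theta+\tau e_i\in[1,2]^d$. Comparison with the exact evaluation there, using $c\ge c(\theta)$, gives $\tau a_i\ge-\tau^2/16-\zeta$. Thus $\theta_ia_i\ge-\tau/4$, contradicting (13). The case $H_i(\theta)-\theta_i<-\tau$ is symmetric. Hence $\|H(\theta)-\theta\|_\infty\le\tau$. For given $a$, a point satisfying (7) can be found by linear programming whenever one exists.

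It remains to write $\varphi_m$ explicitly. After adding slack variables, $\Pi$ is the projection of $\{\xi\in\Xi:U\xi=\beta\}$, where $\Xi$ is a rational box whose first coordinates $(\theta,\gamma,c)$ range over the box in (5). Define
$$\psi(w,z)=\max_{\xi\in\Xi}\big(-\theta^Ta+\gamma^T(b-\mathbf 1)-c+z^T(U\xi-\beta)\big).$$
This is an affine function plus the $\ell_1$-norm of an affine map, and $\psi(0,0)=3d$. Linear programming duality gives $\varphi_m(w)=\min_z\psi(w,z)$. By Cramer's rule there is an integer $Y\geq1$ of polynomial bit length such that, for every $w\in W$, some minimizer satisfies $\|z\|_\infty\le Y$.

Our instance has the criteria $\varphi_1,\dots,\varphi_d,\psi$ on $W\times\{\|z\|_\infty\le2Y\}$, with the coordinates rescaled to the unit cube. Take an $\varepsilon$-pair with $\varepsilon\le1$. In the unscaled coordinates, denote its primal point by $(w,z)$ and its minorants (2) by $h_i+r_i^Tw'+s_i^Tz'$. Evaluation at the origin gives $\varphi_i(w)\le5$ for $i\le d$, and $\varphi_m(w)\le\psi(w,z)\le3d+1$. For all $w'\in W$,
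$$\varphi_i(w')\ge h_i+r_i^Tw'+2Y\|s_i\|_1\quad(i\le d),\qquad\varphi_m(w')\ge h_m+r_m^Tw'-Y\|s_m\|_1 .$$
Take the weighted sum at $w'=w$ and use $\sum_i\lambda_is_i=0$. This gives $\lambda_mY\|s_m\|_1\le\varepsilon$. So Lemma 12 applies with $2\varepsilon$, after $h_m$ is replaced by $h_m-Y\|s_m\|_1$. Choosing $2\varepsilon\le\min\{\varepsilon_0,\zeta/K\}$ completes the reduction. ■

## 6 A comparison of the duals

For $0\le j\le m-1$ let $(D_j)$ be the dual $(D)$ with the additional constraints $t_1=\dots=t_j=0$, and define its gap as $\max_i(F_i(x)-h_i-t_i)$. Then $(D_0)=(D)$ and $(D_{m-1})=(D^F)$. The image sets decrease with $j$, and under the hypotheses of Theorem 7 the infimum of the gap is zero for all of them. Their costs differ as follows.

**Theorem 16** *Fix $m$ and $j$. The table gives the worst-case cost of reaching gap $\varepsilon$ in $(D_j)$. The oracle bounds refer to $\mathcal F(m,n)$ with fixed $n\ge2j$ and $\varepsilon\to0$. The last column refers to the input model of Section 5.3.*

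| deleted transfers | oracle calls | polyhedral data |
|---|---|---|
| $j=0$ | $O(\log(1/\varepsilon))$ | polynomial time |
| $j=1$ | $O(\log^2(1/\varepsilon))$ | polynomial time |
| $j\ge2$ | $\Omega(\varepsilon^{-(j-1)/2})$ and $O(\varepsilon^{-(j-1)/2}\log(1/\varepsilon))$ | PPAD-complete |

**Proof.** For $j=0$ solve one scalarized problem with positive weights, by Lemma 10 or by linear programming. Then choose $t$ so that the certified gaps of all criteria are equal.

For $j\ge1$ we reduce in both directions between $(D_j)$ and $(D^F)$ with $j+1$ criteria. Let $\bar f$ be the mean of $f_{j+1},\dots,f_m$, and take an $\varepsilon$-pair for $(f_1,\dots,f_j,\bar f)$, with last dual components $(\bar p,\bar q)$. Divide the last weight equally among the indices $i>j$ and put $q_i=\bar q$. Write $\bar p$ as the mean of vectors $p_i$ whose certified dual values have the certified value of $\bar f$ as their mean. For polyhedral data this is a linear program. In the oracle model, the certificate of Theorem 11 is a convex combination of tangents of $\bar f$, and we use the same coefficients for the tangents of each $f_i$. Transfers among the indices $i>j$ then make their certified gaps equal, and at most $\varepsilon$.

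Conversely, given a problem with $j+1$ criteria, repeat the last one $m-j$ times. From a pair for $(D_j)$, average $(p_i,q_i)$ over $i>j$ with weights proportional to $\lambda_i$, and add up these weights. Since $\sum_{i>j}\lambda_it_i=0$, concavity gives an $\varepsilon$-pair without transfers. Theorems 11, 14 and 15 finish the proof. ■

**Remark 2.** Up to logarithms, each deleted transfer after the first multiplies the oracle cost by $\varepsilon^{-1/2}$. We have not determined whether the logarithmic factor is necessary, nor the exponent when $n<2j$. The PPAD-hardness proof uses exponentially small $\varepsilon$.
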